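# The Exact Price of Announced Exploration in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner in an unknown Markov decision process (MDP) may have to announce, before seeing any data, when and how much it will explore. We determine the asymptotic regret that two kinds of announcement cost. For an arbitrary calendar $E$ of permitted exploration times, the best ratio to the instance-optimal logarithmic regret that can be guaranteed is exactly $1/\theta(E)$, for an explicit index $\theta(E)$. If the learner instead promises instantaneous regret $\mathfrak R(t)\le b_t$ with $b_t\downarrow0$, then $\sum_{t\le T}b_t^{\,d}\,\mathfrak R(t)\ge(C_0-o(1))\log T$, where the integer $d$ and the constant $C_0$ are explicit functions of the MDP. We give algorithms that attain both bounds. Consequently, logarithmic regret is incompatible with convergence of the deployed policy whenever the optimal policy has a transient state.

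## I. Introduction

Reinforcement learning (RL) often runs in systems whose users bear the cost of each exploratory action. Robust policies [3] protect these users against estimation errors, but they avoid the actions that would reduce those errors. Gupta and Srivastava [1] address this conflict with Deterministic Sequencing of Exploration and Exploitation (DSEE), a method from multi-armed bandits [2]. Their learner explores in announced epochs and follows a robust policy between them. They state an $O(T^{2/3}\log T)$ regret bound and argue that users prefer announced epochs to random exploration at all times. This leaves two questions. How much regret does fixing the epochs in advance cost? How much would it cost to have no epochs and keep every deployed policy nearly optimal?

For unrestricted learners, optimal logarithmic regret is known for bandits [4], for ergodic MDPs and controlled Markov chains [5], [6], and for communicating average-reward MDPs [7], [8]. The optimal algorithms choose their exploration times from the data. Classical forced schedules lose a factor that grows with time, unless they know the size of the gaps [2], [9]. Doubly exponential restart schedules are known to lose a constant factor [10]. To our knowledge, the price of an arbitrary calendar has not been determined.

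On the second question, near-optimal cumulative and last-iterate guarantees are compatible in bandits and in episodic MDPs evaluated from the initial distribution [11]. Boone and Gaujal [12] study regret over the periods in which a learner explores. Independent random deviations are known to explore poorly [14]. The closest result is due to Al Marjani, Garivier and Proutiere [13]. They show that a forced exploration rate $t^{-1/(m+1)}$ visits every state-action pair infinitely often, where $m$ bounds the lengths of shortest paths, and that a similar rate is needed on a chain. These works do not give the least regret compatible with a prescribed rate of convergence.

We make two contributions, both for the regret defined in [1].

1. We find the price of every calendar (Theorem 1). In particular, epochs that begin at times $2^j$ and whose lengths tend to infinity, however slowly, cost nothing to first order. DSEE on such a calendar matches the best unrestricted learner, including the constant.
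2. We find the price of a vanishing bound on instantaneous regret, again including the constant (Theorem 2). If the optimal policy has a transient state, logarithmic regret requires infinitely many substantial departures from it, and a polynomial rate of convergence forces polynomial regret (Corollary 1).

The results are asymptotic and instance-dependent. They assume finitely many reward values and a unique optimal policy. We make no claim about worst-case regret or computational efficiency.

Section II formulates the problem. Section III presents the algorithms, Section IV states and proves the theorems, and Section V concludes.

## II. Background and Problem Formulation

Fix $S\ge2$ states, $A\ge2$ actions, a discount factor $\gamma\in(0,1)$, and a finite reward set $\mathcal R\subset[0,1]$ containing $0$ and $1$. A *model* $M$ assigns to each pair $z=(s,a)$ a law $\nu_z$ of the outcome $(r,s')$, consisting of the reward and the next state. Its transition kernel is $P$. Let $\mathcal M$ be the set of models satisfying:

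- **(A1)** The chain induced by the uniform policy is irreducible.
- **(A2)** Every mean reward is less than $1$.

Let $\mathcal M_1\subset\mathcal M$ consist of the models with a unique optimal policy $\pi^*$. Write $\Delta(s,a)=V^*(s)-Q^*(s,a)$ and $\mathcal Z=\{z:\Delta(z)>0\}$.

The learner follows one trajectory. At step $t$ it sees $s_t$, deploys a stationary randomized policy $\pi_t$, and draws its action from $\pi_t(\cdot|s_t)$. Let $\mathcal F_t$ be the history including $s_t$ and $\pi_t$. The *count* $N_t(z)$ is the number of plays of $z$ before step $t$.

**Definition 1 (*Regret* [1]).** Put $\mathfrak R(\pi)=\|V^*-V^\pi\|_\infty$. The instantaneous regret is $\mathfrak R(t)=\mathfrak R(\pi_t)$, and the cumulative regret is $\mathbf R_T=\sum_{t\le T}\mathfrak R(t)$. A learner is *reliable* if, for every $M\in\mathcal M$ and $\eta>0$,
$$\mathbb E\,\#\{t\le T:\mathfrak R(t)>\eta\}\le T^{o(1)}.$$

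Reliability is weaker than the usual consistency requirement $\mathbb E\mathbf R_T\le T^{o(1)}$.

**Definition 2 (*Announcement*).** An announcement is a deterministic sequence $b_t\in[0,\infty]$. A learner *keeps* it in $M$ if, almost surely, $\mathfrak R(t)\le b_t$ for all large $t$. A *calendar* $E\subset\mathbb N$ is the announcement with $b_t=\infty$ on $E$ and $b_t=0$ elsewhere.

Let $W_L(u,T)$ be the number of intervals of $L$ consecutive integers contained in $E\cap[u,T)$. The *index* of $E$ is
$$\theta(E)=\sup\Big\{\theta\in(0,1):\ \frac{W_L(T^\theta,T)}{\log T}\to\infty\ \text{ for every }L\Big\},\qquad \sup\emptyset=0 .$$

A *flow* is a vector $x\ge0$ on pairs with $x(s):=\sum_ax(s,a)=\sum_zx(z)P(s|z)$ for all $s$. Its mass is $|x|=\sum_zx(z)$, and its policy is $x(s,a)/x(s)$.

For $M\in\mathcal M_1$, an *alternative* is any model $(\nu'_z)$ in which $\pi^*$ is not optimal. For a positive vector $x$, put
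$$I(x)=\inf_{\text{alternatives}}\ \sum_zx(z)\,\mathrm{KL}(\nu_z,\nu'_z).$$
A *design* $\sigma$ specifies, for each state $s$, a distribution $\sigma_s$ from which the deployed policy is drawn at $s$. We require $p_\sigma(a|s):=\mathbb E_{\sigma_s}\pi(a|s)>0$. Let $x_\sigma$ be the flow of mass one with policy $p_\sigma$, and let $\rho_\sigma=\sum_sx_\sigma(s)\,\mathbb E_{\sigma_s}\mathfrak R(\pi)$. The analogue of the Graves–Lai constant [6] for this regret is
$$C^*(M)=\inf_\sigma\ \rho_\sigma/I(x_\sigma).\tag{1}$$

Vanishing announcements involve a different quantity. Let $G^\pi(s)=\sum_{k\ge0}\gamma^kP_\pi^k(s,s)$ and $w(s,a)=G^{\pi^*}(s)\Delta(s,a)$. For $z=(s,a)\in\mathcal Z$, let
$$K(z)=\inf\{\mathrm{KL}(\nu_z,\nu'):\ \mathbb E_{\nu'}[r+\gamma V^*(s')]>V^*(s)\},$$
as in [5]. Assumption (A2) gives $V^*(s)<1+\gamma\max V^*$, so $0<K(z)<\infty$. For $\epsilon>0$, consider the linear program
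$$\Phi(\epsilon)=\min\Big\{\langle w,x\rangle:\ x\text{ a flow},\ \ K(z)x(z)\ge1\ \ \forall z\in\mathcal Z,\ \ \sum_aw(s,a)x(s,a)\le\epsilon\,x(s)\ \ \forall s\Big\}.\tag{2}$$
It is feasible: scale up the flow of a policy with full support that is close to $\pi^*$.

**Definition 3 (*Depth*).** For a set $F$ of states, let $\Gamma(F)$ be the set of states that are recurrent under some policy agreeing with $\pi^*$ outside $F$. Put $F_{-1}=\emptyset$ and $F_j=\Gamma(F_{j-1})$. The depth $d=d(M)$ is the least $j$ for which $F_j$ contains every state.

Thus $d=0$ exactly when every state is recurrent under $\pi^*$. The depth is a controlled analogue of the depths and recurrence orders of simulated annealing [15], [16]. Lemma 5 shows that $d\le S-1$ and that
$$C_0(M)=\lim_{\epsilon\downarrow0}\epsilon^d\Phi(\epsilon)\in(0,\infty).$$

## III. Algorithms for Announced Exploration

Both algorithms combine an estimated optimal allocation with a likelihood test, as in [6], [8], [22]. They share their uncertainty sets and their schedule.

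Regard the outcomes of each pair as an i.i.d. sequence drawn in advance. Let $\hat\nu_{z,k}$ be the empirical law of the first $k$ outcomes of $z$, and let $\hat M_k=(\hat\nu_{z,k})_z$. Put $q=S^2A|\mathcal R|+2$. The uncertainty set $\mathcal U_t(n)$ of *level* $n$ consists of the models $(\nu'_z)$ with
$$\sum_zk(z)\,\mathrm{KL}(\hat\nu_{z,k(z)},\nu'_z)\le n^2+q\log(1+|k|)\quad\text{for all integer vectors }0\le k\le N_t .\tag{3}$$
The *robust policy* of level $n$ is a deterministic policy that minimizes the worst-case regret over $\mathcal U_t(n)$. It is arbitrary if the set is empty.

Level $n$ is *settled* at time $t$ if either of the following holds:

- all counts are at least $n$, and one deterministic policy is optimal throughout $\mathcal U_t(n)$;
- all counts are at least $n^4$.

A settled level stays settled, and all lower levels are then settled too.

Epoch $n$ is $[t_n,t_{n+1})$, where $t_n=\lceil e^{(n-1)^2}\rceil$. It has at most $e^{n^2}$ steps. Let $n(t)$ be the epoch containing $t$, and let $\bar\pi_t$ be the robust policy of level $n(t)$ at time $t$. Work on level $n$ begins at the earlier time
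$$r_n=\big\lceil t_n^{\theta(1-1/j_n)}\big\rceil .$$
Here $\theta\in(0,1]$, and $j_n\to\infty$ is a nondecreasing integer sequence with $S\le j_n\le S+\log n$. Put $m(t)=\max\{n:r_n\le t\}$. Then $m(t)\ge n(t)$ and
$$m(T)^2\sim\theta^{-1}\log T.\tag{4}$$

Given a calendar with $\theta(E)>0$, take $\theta=\theta(E)$. Let $j_n$ grow so slowly that
$$W_{j_n}(r_n,t_n)\ge j_nn^2\quad\text{for all large }n.\tag{5}$$
Such a sequence exists by a diagonal argument, because (5) holds for every constant sequence $j_n\equiv j\ge S$. Put $\alpha_n=1/(A+\log j_n)$.

> **Algorithm 1 (DSEE on the calendar $E$).** At each time $t$ outside a running block, put $n=n(t)$ and $m=m(t)$.
>
> 1. If level $m$ is unsettled and $t,\dots,t+j_n-1\in E$, follow one design for this *block* of $j_n$ steps.
>    - If all counts are at least $m$ and $\hat M_m\in\mathcal M_1$, use a design that minimizes the ratio in (1) for $\hat M_m$, to within $1/m$, subject to $p_\sigma\ge\alpha_n$.
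>    - Otherwise use the uniform policy.
> 2. If no block starts, deploy $\bar\pi_t$.

Now let $b_t$ be positive and nonincreasing, with $b_t\to0$ and $tb_t\to\infty$. Let $D$ be the largest integer at most $S$ with $tb_t^D\to\infty$. Take $\theta=1$, and let $j_n$ grow so slowly that
$$\sum_{2r_n\le t<t_n}b_t^D\ge j_nn^2\quad\text{for all large }n.\tag{6}$$
The same diagonal argument applies.

> **Algorithm 2 (Exploration under the bound $b_t$).** At time $t$, put $n=n(t)$ and $\epsilon_t=b_t/(1+n^{-1/8}+\sqrt{b_t})$. Apply the first rule that fits.
>
> 1. *Recovery.* If level $n$ is unsettled, deploy the uniform policy.
> 2. *Exploration.* Suppose that level $m(t)$ is unsettled, that $\hat M_n\in\mathcal M_1$ has optimal policy $\bar\pi_t$, and that its nonzero weights $\hat w$ are at least $\sqrt{b_t}$. Solve (2) for $\hat M_n$ at $\epsilon_t$, using the first optimal basis in a fixed order, to obtain $\hat x_t$. Deploy the policy of $\hat x_t$ at $s_t$ and $\bar\pi_t$ at all other states.
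> 3. *Exploitation.* Deploy $\bar\pi_t$.

## IV. Analysis of the Algorithms

Throughout, $c$ is a positive constant that may depend on $M$ and may change between occurrences. In almost-sure statements, implied constants may depend on the sample path. A law $\hat\nu$ is *$\delta$-close* to $\nu$ if $e^{-\delta}\nu\le\hat\nu\le e^\delta\nu$ entrywise. Two models are $\delta$-close if all their laws are.

We use four standard facts.

- **(F1)** Values are Lipschitz in the model and the policy. With $g_\pi(s)=\sum_a\pi(a|s)\Delta(s,a)$, we have $V^*-V^\pi=\sum_{k\ge0}\gamma^kP_\pi^kg_\pi$ [18]. Hence $\mathfrak R(\pi)\ge G^\pi(s)g_\pi(s)$, with equality if $g_\pi$ vanishes outside $s$.
- **(F2)** The cone of flows is generated by the stationary state-action distributions of deterministic policies on their recurrent classes [18].
- **(F3)** In $\delta$-close models in $\mathcal M$, the flows of mass one of a policy with full support agree entrywise within a factor $e^{2S\delta}$. This follows from the Markov chain tree formula; see also [19].
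- **(F4)** A square-integrable martingale converges where its predictable variation is bounded, and is negligible relative to that variation elsewhere. A sum of adapted indicators and the sum of their conditional probabilities are either both finite or asymptotically equal [21, Ch. 12].

**Theorem 1 (*Price of a calendar*).** *Let $E\subset\mathbb N$.*

*(i) Every reliable learner satisfies $\liminf_T\mathbb E\mathbf R_T/\log T\ge C^*(M)>0$ in every $M\in\mathcal M_1$.*

*(ii) If $\theta(E)>0$, then Algorithm 1 is reliable and deploys the robust policy at every $t\notin E$. In every $M\in\mathcal M_1$, it keeps $E$ and satisfies*
$$\limsup_T\frac{\mathbb E\mathbf R_T}{\log T}\le\frac{C^*(M)}{\theta(E)}.$$

*(iii) Every reliable learner that keeps $E$ in all of $\mathcal M_1$ satisfies, with $1/0=\infty$,*
$$\sup_{M\in\mathcal M_1}\ \limsup_T\frac{\mathbb E\mathbf R_T}{C^*(M)\log T}\ge\frac1{\theta(E)}.$$

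**Remark 1 (*Three calendars*).** Intervals that begin at times $2^j$ and have lengths tending to infinity give $\theta(E)=1$. Intervals that begin at $\exp(\lambda^j)$ and have lengths $j\lambda^j$, where $\lambda>1$, have price exactly $\lambda$. A calendar whose runs of consecutive times have bounded length has infinite price, even if it contains 99% of all times.

The proof rests on Lemmas 1–4.

**Lemma 1 (*Information function*).** *Let $M\in\mathcal M_1$.*

*(a) $I$ is nondecreasing, homogeneous and superadditive, and $c^{-1}\min x\le I(x)\le c\max x$.*

*(b) If $\hat M$ is $\delta$-close to $M$ and $\delta\le1/c$, then $\hat M\in\mathcal M_1$ has the same optimal policy, and $|\hat I(x)-I(x)|\le c\delta|x|$.*

*(c) Let positive vectors $y_j$ converge to $y$, whose entries lie in $(0,\infty]$ and are finite on $\mathcal Z$. Suppose that $\sum_{z:y(z)<\infty}y(z)\mathrm{KL}(\nu_z,\nu'_z)\ge1$ for every alternative that agrees with $M$ wherever $y=\infty$. Then $\liminf_jI(y_j)\ge1$.*

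*Proof.* (a) $I$ is an infimum of nondecreasing linear functions. Alternatives stay a positive distance from $M$, and some alternative has finite divergences because $K<\infty$.

(b) The first claim follows from (F1) and the equality of supports. Write a divergence as cross-entropy minus entropy. Replacing $\nu_z$ by $\hat\nu_z$ changes the first term by a factor at most $e^\delta$ and the second by at most $c\delta$. Thus, for every $\nu'$,
$$\mathrm{KL}(\hat\nu_z,\nu')\le e^\delta\,\mathrm{KL}(\nu_z,\nu')+c\delta,\tag{7}$$
and the same holds with $\nu_z$ and $\hat\nu_z$ exchanged. Now use (a).

(c) Suppose that along a subsequence there are alternatives whose $y_j$-weighted divergence is at most $1-\eta$. In each of them, some pair in $\mathcal Z$ has positive advantage $Q^{\pi^*}-V^{\pi^*}$. Pass to a subsequence on which this pair $z$ is fixed and the models converge to some $M'$.

By lower semicontinuity, $M'$ agrees with $M$ wherever $y=\infty$ and has $y$-weighted divergence at most $1-\eta$. Its divergences are finite, so it satisfies (A2). The advantage of $z$ in $M'$ is nonnegative. Move a small mass of $\nu'_z$ to the outcome with reward $1$ and next state maximizing $V^{\pi^*}_{M'}$. By (A2) the advantage becomes positive, and the resulting alternative contradicts the hypothesis. ∎

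**Lemma 2 (*Information that must be collected*).** *Let the learner be reliable, let $M\in\mathcal M_1$, and let $M'$ be an alternative with finite divergences. Almost surely in $M$,*
$$\liminf_T\frac1{\log T}\sum_zN_T(z)\,\mathrm{KL}(\nu_z,\nu'_z)\ge1 .$$

*Proof.* We use the change of measure of [4]. Finite divergences imply $M'\in\mathcal M$. By compactness, there is $\xi>0$ such that no policy has regret at most $\xi$ in both models.

Let $B_T$ be the event that more than half of $\pi_1,\dots,\pi_T$ have regret at most $\xi$ in $M$. Reliability bounds both $\mathbf P(B_T^c)$ and $\mathbf P'(B_T)$ by $T^{-1+o(1)}$. The log-likelihood ratio $\Lambda_T$ on $\mathcal F_T$ therefore satisfies, for $0<\eta<1$,
$$\mathbf P\big(\Lambda_T\le(1-\eta)\log T\big)\le\mathbf P(B_T^c)+T^{1-\eta}\mathbf P'(B_T)\le T^{-\eta+o(1)}.$$
These probabilities are summable along $T=2^j$. The strong law gives $\Lambda_T=(1+o(1))\sum_zN_T(z)\mathrm{KL}(\nu_z,\nu'_z)+O(1)$. The Borel–Cantelli lemma and the monotonicity of the counts finish the proof. ∎

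Let $\mathcal G_n$ be the event that $M\in\mathcal U_t(n)$ for all $t$. Let $\mathcal H_n$ be the event that $\hat M_k$ is $k^{-1/4}$-close to $M$ for all $k\ge n$.

**Lemma 3 (*Uncertainty sets*).** *Let $M\in\mathcal M$ and $\eta\in(0,1)$.*

*(a) $\mathbf P(\mathcal G_n^c)\le e^{-n^2}$ and $\mathbf P(\mathcal H_n^c)\le ce^{-\sqrt n/c}$.*

*(b) There is $J$ with the following property. On $\mathcal G_n$, the robust policy of level $n$ has regret at most $\eta$ if all counts are at least $Jn^2$, or if level $n$ is settled and $n^2\ge J$. For $M\in\mathcal M_1$ and small $\eta$, this policy is $\pi^*$.*

*(c) Let $M\in\mathcal M_1$ and $n\ge n_0(M,\eta)$. On $\mathcal H_n$, level $n$ is settled whenever $N_t\ge y$ for a positive vector $y$ with $I(y)\ge(1+\eta)n^2$ and $\max y/\min y\le\log n$.*

*Proof.* (a) A given table of outcome counts has probability at most $\exp(-\sum_zk(z)\mathrm{KL}(\hat\nu_{z,k(z)},\nu_z))$, by the method of types [20]. There are at most $(j+1)^{q-2}$ tables with $|k|=j$. Hence $\mathbf P(\mathcal G_n^c)\le e^{-n^2}\sum_{j\ge1}(j+1)^{-2}$. The second bound is Hoeffding's inequality, summed over $k\ge n$.

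(b) Use (3) with every $k(z)=\lceil Jn^2\rceil$. By Pinsker's inequality, the diameter of $\mathcal U_t(n)$ tends to zero as $J\to\infty$, uniformly in $n$. Since the set contains $M$, (F1) gives the claim. This also covers a level settled by counts of at least $n^4$. For a level settled in the other way, the worst-case regret is zero.

(c) Scale $y$ down so that $I(y)=(1+\eta)n^2$, and take $k=\lceil y\rceil$. By Lemma 1(a), $n\le k(z)\le cn^2\log n$. By Lemma 1(b), the left side of (3) is at least $(1+\eta)n^2-cn^{7/4}\log n$ for every alternative. For large $n$ this exceeds the right side, so $\pi^*$ is optimal throughout $\mathcal U_t(n)$. ∎

**Lemma 4 (*Poisson equation*).** *Let $x$ be a positive flow with policy $p$, and let $\sum_sx(s)f(s)=0$. The equation $P_ph-h=f$ has a solution, unique up to a constant, and*
$$\max h-\min h\le\frac c{\min x}\sum_sx(s)|f(s)| .$$

*Proof.* Existence and uniqueness follow from irreducibility. Fix a possible transition $u\to v$. Put $\psi(s)=|h(s)-h(u)|$ and $\chi(s)=\operatorname{sign}(h(s)-h(u))$, with $\operatorname{sign}0=0$. By convexity,
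$$\psi(s')-\psi(s)-\chi(s)\big(h(s')-h(s)\big)\ge0,$$
and at $(s,s')=(u,v)$ this expression equals $|h(v)-h(u)|$. Its sum with weights $x(s)P_p(s,s')$ is $-\sum_sx(s)\chi(s)f(s)$, by stationarity. The weight of $(u,v)$ is at least $\min x/c$. Sum the resulting bound along a path of fewer than $S$ transitions. ∎

***Proof of Theorem 1.***

*Step 1: part (i).* For $z\in\mathcal Z$, we have $\rho_\sigma\ge\Delta(z)x_\sigma(z)$ and $I(x_\sigma)\le K(z)x_\sigma(z)$. Hence $C^*>0$.

Assume the lower limit is finite. Choose a sequence of times that attains it and along which $\mathbb EN_T/\log T$ converges, with infinite entries allowed. The limit is finite on $\mathcal Z$ by (F1). Lemma 2, Fatou's lemma and Lemma 1(c) give, for each $\eta>0$,
$$I(\mathbb EN_T+\eta\log T\cdot\mathbf 1)\ge(1-o(1))\log T .$$

The vector $\mathbb EN_T$ violates each flow equation by at most $1$, and these errors sum to zero. By (A1), a bounded vector cancels them. Adding a multiple of the uniform policy's flow, we obtain $v$ such that $\mathbb EN_T+v$ is a flow and $\eta\log T\le v(z)\le c(1+\eta\log T)$.

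Let $\sigma_s$ be proportional to the expected occupation measure of the policies deployed at $s$ before $T$, plus mass $v(s,a)$ on a deterministic policy playing $a$ at $s$, for each $a$. Then $x_\sigma$ is proportional to $\mathbb EN_T+v$, so
$$C^*\le\frac{\mathbb E\mathbf R_T+|v|/(1-\gamma)}{I(\mathbb EN_T+v)} .$$
Let $T\to\infty$ and then $\eta\to0$.

*Step 2: steps of Algorithm 1 outside blocks.* Let $M\in\mathcal M$. In a block begun by epoch $n$, any $S$ consecutive steps play a given pair with conditional probability at least $\alpha_n^S/c$.

Suppose level $n$ is unsettled at $t_n$. Then level $m(t)$ is unsettled throughout $[r_n,t_n)$. The first time of each interval counted in (5) therefore lies in a block, and that block ends before $t_n$. So completed blocks cover at least $j_nn^2$ steps and contain at least $j_nn^2/(2S)$ disjoint runs of $S$ steps.

Put $J_n=j_n\alpha_n^S/c$, which tends to infinity. For large $n$, the Chernoff bound shows that, except with probability $e^{-n^2}$, either level $n$ is settled at $t_n$ or all counts at $t_n$ are at least $J_nn^2$.

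By Lemma 3, except with probability $2e^{-n^2}$, the policy $\bar\pi_t$ has regret $o(1)$ throughout epoch $n$, and it equals $\pi^*$ if $M\in\mathcal M_1$. The exceptional events contribute $O(n(T))=o(\log T)$ steps in expectation. By the Borel–Cantelli lemma, the algorithm keeps $E$ in $\mathcal M_1$.

*Step 3: blocks.* Fix $T$ and put $m=m(T)$. Every block begun by $T$ starts with some count below $m^4$, and increases that count with probability at least $\alpha_m^S/c$. The total length $\tau$ of these blocks thus satisfies $\mathbb E\tau^2\le m^{O(1)}$. Together with Step 2, this proves reliability.

Now let $M\in\mathcal M_1$. By the same argument, blocks begun while some count is below $m$ have expected total length $o(m^2)$. Call the remaining blocks *regular*. A regular block begun at $t$ has $m(t)>m^{1/4}$, since otherwise level $m(t)$ would be settled. The $o(1)$ terms below are therefore uniform over regular blocks.

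For a design with $p_\sigma\ge\alpha_n$, each of $\min x_\sigma$, $\rho_\sigma$ and $I(x_\sigma)$ is at least $\alpha_n^S/c$. Moreover, $n^{-1/4}\alpha_n^{-S}\to0$. On $\mathcal H_{\lceil m^{1/4}\rceil}$, facts (F1) and (F3) and Lemma 1(b) show that all admissible ratios in (1) are estimated within a factor $1+o(1)$. Every fixed design is eventually admissible. Hence the design $\sigma_i$ of the $i$th regular block satisfies
$$\rho_{\sigma_i}\le(C^*+o(1))\,I(x_{\sigma_i}).\tag{8}$$

Let $L_i$ be the length of this block, and suppose it begins in epoch $n$. By Lemma 4, its conditional expected counts and regret differ from $L_ix_{\sigma_i}$ and $L_i\rho_{\sigma_i}$ by at most $c\alpha_n^{-S}$. These are relative errors $o(1)$, because $j_n\alpha_n^{2S}\to\infty$.

Let $Y$ be the running sum of $L_ix_{\sigma_i}$ over completed regular blocks. Then $\max Y/\min Y\le c\alpha_m^{-S}\le\log m$. Fix $\eta\le1/8$. Each block adds at most $j_m$ to a count. The time-uniform multiplicative Chernoff bound therefore gives, with probability at least $1-SAe^{-\sqrt m}$ for large $m$,
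$$N\ge(1-\eta)Y-m\mathbf 1\quad\text{at the end of every regular block.}$$

Suppose this event and $\mathcal H_{\lceil m^{1/4}\rceil}$ both hold. Once $I(Y)\ge(1+4\eta)m^2$, all entries of $Y$ are at least $m^2/(c\log m)$, so $N\ge(1-2\eta)Y$. Lemma 3(c) then settles level $m$, and no further block begins by time $T$. Apply (8) and superadditivity to all regular blocks except the last to get
$$\sum_iL_i\rho_{\sigma_i}\le(C^*+o(1))(1+4\eta)m^2 .$$
The complementary event has probability smaller than every power of $1/m$. By the bound on $\mathbb E\tau^2$, it contributes $o(1)$. Step 2 and (4) now give (ii).

*Step 4: part (iii).* If $\theta(E)=1$, use (i). Otherwise fix $\theta\in(\theta(E),1)$, and assume that the supremum in (iii) is finite. There are $L$, $B$ and an unbounded set of times $T$ with
$$W_L(T^\theta,T)\le B\log T.\tag{9}$$

For small $\zeta>0$, consider the following model on states $0,\dots,S-1$, with Bernoulli rewards. Implied constants in this step do not depend on $\zeta$.

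| Pair | Mean reward | Next state | Gap |
|---|---|---|---|
| *home*: state $0$, action $0$ | $1/4$ | $0$ | $0$ |
| *exit*: state $i\ne0$, action $0$ | $0$ | $0$ | $0$ |
| *entry*: state $0$, other action | $(1+\gamma)/4-\sqrt\zeta$ | uniform on $i\ne0$ | $\sqrt\zeta$ |
| *loop*: state $i\ne0$, other action | $\gamma/4-\zeta$ | $i$ | $\zeta$ |

The gaps follow from $V^*(0)=1/(4(1-\gamma))$ and $V^*(i)=\gamma V^*(0)$. There are $Q=(S-1)(A-1)$ loops. Put $\kappa=\mathrm{kl}(\gamma/4-\zeta,\gamma/4)\asymp\zeta^2$, where $\mathrm{kl}$ is the Bernoulli divergence. We claim that, as $\zeta\to0$,
$$C^*\le(1+o(1))\,\frac{Q\zeta}{(1-\gamma)\kappa}=O(\zeta^{-1}).\tag{10}$$

Consider the flow $x$ with mass $(1+\eta)/\kappa$ on each loop, $\zeta^{-4}$ on home, $\zeta^{-5/4}$ on each exit, and equal balancing masses on the entries. Realize each pair $(s,a)$ by the policy that plays $a$ at $s$ and follows $\pi^*$ elsewhere. The total regret is $(1+\eta)Q\zeta/((1-\gamma)\kappa)+O(\zeta^{-3/4})$. So (10) follows if $I(x)\ge1$ for each fixed $\eta>0$ and all small $\zeta$.

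Suppose an alternative has $x$-weighted divergence below $1$. In total variation, home moves by $O(\zeta^2)$ and entries move by $O(\zeta^{5/8})$, by Pinsker's inequality. Exits are deterministic, so they move by at most $\zeta^{5/4}$. Hence $V^{\pi^*}$ moves by $o(\zeta)$, and entries keep a negative advantage. Some loop must therefore have positive advantage. Its probability of leaving its state is at most its divergence, which is $O(\zeta^2)$. Its mean reward must thus rise by at least $\zeta-o(\zeta)$, which costs divergence at least $(1-o(1))\kappa$. This contradiction proves (10).

Let $H_T$ be the number of entries before $T$. By (F1), (10) and the finiteness of the supremum, $\mathbb EH_T\le O(\zeta^{-3/2})\log T$ for large $T$. There are at most $H_T+1$ exits and at most $H_T+1$ maximal runs of consecutive loops.

Almost surely, all late loops occur in $E$. For large $T$ satisfying (9), at most $B\log T+L(H_T+1)$ loops are therefore played in $[T^\theta,T)$. Lemma 2 requires $(Q/\kappa-o(1))\log T$ loops before $T$. By Fatou's lemma, the expected number of loops before $T^\theta$ is at least $(Q/\kappa-O(\zeta^{-3/2}))\log T$.

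By (F1), a policy that loops with probability $p$ at a state $i\ne0$ has regret at least
$$\frac{p\zeta}{1-\gamma p}\ge\frac{p\zeta}{1-\gamma}-\frac{(1-p)\zeta}{(1-\gamma)^2}.$$
Summing over steps and using the bound on exits gives
$$\mathbb E\mathbf R_{\lceil T^\theta\rceil}\ge\frac\zeta{1-\gamma}\Big(\frac Q\kappa-O(\zeta^{-3/2})\Big)\log T .$$
Divide by $C^*\log T^\theta$, apply (10), and let $\zeta\to0$. The supremum in (iii) is at least $1/\theta$. Finally let $\theta\downarrow\theta(E)$. ∎

We next consider learners that keep every late policy nearly optimal.

**Theorem 2 (*Price of a vanishing bound*).** *Let $b_t>0$ be nonincreasing with $b_t\to0$, and let $M\in\mathcal M_1$ have depth $d$.*

*(i) For every reliable learner, almost surely on the event that $\mathfrak R(t)\le b_t$ for all large $t$,*
$$\liminf_T\frac1{\log T}\sum_{t\le T}b_t^{\,d}\,\mathfrak R(t)\ge C_0(M).\tag{11}$$

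*(ii) If $tb_t^{d+1}\to\infty$, then Algorithm 2, which does not depend on $M$, is reliable and keeps $b$ in $M$. For this algorithm, the ratio in (11) converges to $C_0(M)$ almost surely.*

The condition in (ii) is nearly necessary, since (11) implies $\sum_{t\le T}b_t^{d+1}\ge(C_0-o(1))\log T$. The proof needs two more lemmas.

**Lemma 5 (*Structure of the program*).** *Let $M\in\mathcal M_1$.*

*(a) The primal and dual solutions of (2) given by the first optimal basis are piecewise rational in $\epsilon$. The degrees and the number of pieces are bounded in terms of $S$ and $A$.*

*(b) $d\le S-1$, and $\epsilon^d\Phi(\epsilon)$ has a limit in $(0,\infty)$ as $\epsilon\downarrow0$.*

*(c) For small $\epsilon$, an optimal vertex $x$ satisfies $\min x\ge1/c$, $\ x(s,\pi^*(s))\ge1/(c\epsilon)$ for every $s$, and $|x|\le c\Phi(\epsilon)/\epsilon$.*

*(d) For models $\delta$-close to $M$, the numbers $\hat K(z)$ tend to $K(z)$ as $\delta\to0$, and (c) holds uniformly for small $\delta$.*

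*Proof.* (a) The data of (2) are affine in $\epsilon$. By Cramer's rule, each basis gives rational solutions of bounded degree. Its optimality is determined by the signs of boundedly many such functions.

(b) A state lies in $\Gamma(F)$ exactly when it has positive mass in a flow that uses suboptimal actions only in $F$. The map $\Gamma$ is monotone, so the sets $F_j$ increase.

Suppose $\Gamma(F)=F$. Take a recurrent class of the policy that is uniform on $F$ and optimal elsewhere. It lies in $F$, so it is closed under all actions. By (A1), it contains every state. The sets $F_j$ therefore grow strictly until they contain every state, and $d\le S-1$.

For $0\le j\le d$, choose a flow $x^j$ that has positive mass at each state of $F_j$ and uses suboptimal actions only in $F_{j-1}$. Choose a positive flow $x^{d+1}$ with $Kx^{d+1}\ge1$ on $\mathcal Z$. Rescale $x^d,\dots,x^0$, in that order, so that $\sum_aw(s,a)x^{j+1}(s,a)\le x^j(s)$ for all $s$. Then $\sum_{j=0}^{d+1}\epsilon^{j-d-1}x^j$ is feasible. Since $\langle w,x^0\rangle=0$, its cost is $O(\epsilon^{-d})$.

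For the reverse bound, every flow satisfies
$$\sum_{s\notin\Gamma(F)}x(s)\le c\sum_{s\notin F}\sum_aw(s,a)x(s,a).$$
Indeed, on each of the finitely many generators in (F2), the left side vanishes whenever the right side does. For feasible $x$, put $v_j=\sum_{s\notin F_j}\sum_aw(s,a)x(s,a)$. Then
$$v_j\le\epsilon\sum_{s\notin F_j}x(s)\le c\epsilon\,v_{j-1}.$$
Some state lies outside $F_{d-1}$, so $v_{d-1}\ge\min_{\mathcal Z}w/K$. Hence $\langle w,x\rangle=v_{-1}\ge\epsilon^{-d}/c$. The limit exists because $\Phi$ is rational near zero.

(c) Feasibility gives $x(z)\ge1/K(z)$ on $\mathcal Z$, and then $x(s)\ge1/(c\epsilon)$. Suboptimal actions carry at most a fraction $c\epsilon$ of $x(s)$. This proves the lower bounds.

Write $x=\sum_ia_i\phi_i$ with $a_i\ge0$, using at most $SA$ generators from (F2). Their positive entries are at least $1/c$. If some $a_i$ exceeds $c(\Phi/\epsilon+\max 1/K)$, then no inequality involving a pair in the support of $\phi_i$ is tight. We could then move $x$ in both directions along $\phi_i$, which is impossible at a vertex.

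(d) The function $u\mapsto\inf\{\mathrm{KL}(\nu_z,\nu'):\mathbb E_{\nu'}[r+\gamma V^*(s')]>u\}$ is convex and finite near $V^*(s)$, hence continuous there. With (F1) and (7), this gives $\hat K\to K$. The constants in (c) depend only on $S$, $A$, the smallest positive transition probability, and bounds for $w$ and $K$ on $\mathcal Z$. ∎

**Lemma 6 (*Slowly varying potentials*).** *Let $h_t$ be $\mathcal F_t$-measurable functions on states, bounded by a constant $B>0$. Let $f_t,f'_t\ge0$ be $\mathcal F_t$-measurable, with*
$$\mathbb E[h_t(s_{t+1})|\mathcal F_t]-h_t(s_t)\ge f_t-f'_t .$$
*For each $\eta\in(0,1)$, almost surely,*
$$(1-\eta)\sum_{t\le T}f_t\le(1+\eta)\sum_{t\le T}f'_t+2\sum_{t<T}\|h_{t+1}-h_t\|_\infty+O(1).$$

*Proof.* Let $\varphi(u)=u+\eta u^2/(2B)$, so that $|\varphi'-1|\le\eta$ on $[-B,B]$. Put
$$\xi_t=\varphi(h_t(s_{t+1}))-\varphi(h_t(s_t)),\qquad v_t=\mathbb E[(h_t(s_{t+1})-h_t(s_t))^2|\mathcal F_t].$$
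Then $\mathbb E[\xi_t|\mathcal F_t]\ge(1-\eta)f_t-(1+\eta)f'_t+\eta v_t/(2B)$, and the conditional variance of $\xi_t$ is at most $4v_t$. By (F4), the term $\eta\sum v_t/(2B)$ dominates the martingale part of $\sum\xi_t$, up to $O(1)$. Telescoping gives $\sum_{t\le T}\xi_t\le2\sum_{t<T}\|h_{t+1}-h_t\|_\infty+O(1)$. ∎

Our potentials will be bounded, piecewise rational functions of a monotone parameter, so their variation will be bounded. This use of algebraic dependence comes from the theory of stochastic games [17].

***Proof of Theorem 2.*** Put $u_t=\sum_a\pi_t(a|s_t)w(s_t,a)$.

*Step 1: part (i).* For small $\epsilon$, the optimal flow $x$ of (2) is positive. Duality and complementary slackness give $y\ge0$ on $\mathcal Z$, $\lambda\ge0$ and $h$ such that $\sum_zy(z)=\Phi(\epsilon)$ and
$$\sum_{s'}P(s'|s,a)h(s')-h(s)=\lambda(s)\big(\epsilon-w(s,a)\big)+K(s,a)y(s,a)-w(s,a).\tag{12}$$
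Here $Ky$ is read as zero outside $\mathcal Z$, and $h$ vanishes at a fixed state.

Average (12) under the policy of $x$. The $\lambda$ term vanishes by complementary slackness. What remains is a Poisson equation whose right side $f$ satisfies $\sum_sx(s)|f(s)|\le2\Phi$. By Lemmas 4 and 5, $h/\Phi$ is bounded and rational near $\epsilon=0$, so it has bounded variation there. Likewise, $y/\Phi$ converges to a probability vector on $\mathcal Z$.

Fix $\eta\in(0,1)$ and evaluate these solutions at $\epsilon=(1+\eta)b_t$. When $t$ is large and $u_t\le\epsilon$, set
$$h_t=\frac h\Phi,\qquad f_t=\sum_a\pi_t(a|s_t)\frac{K(s_t,a)y(s_t,a)}\Phi,\qquad f'_t=\frac{u_t}\Phi .$$
Otherwise set all three to zero. By (12), Lemma 6 applies.

On the event in (i), $\pi_t\to\pi^*$. Fact (F1) then gives $u_t\le(1+o(1))\mathfrak R(t)$, so $u_t\le\epsilon$ eventually. Thus $(h_t)$ has finite total variation.

Applying Lemma 2 to alternatives that change one pair gives $K(z)N_T(z)\ge(1-o(1))\log T$ for each $z\in\mathcal Z$. By (F4), $\sum_{t\le T}f_t\ge(1-o(1))\log T$. Finally,
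$$f'_t\le(1+o(1))(1+\eta)^d\,b_t^{\,d}\,\mathfrak R(t)/C_0 .$$
Apply Lemma 6 and let $\eta\to0$ along a sequence.

*Step 2: reliability of Algorithm 2.* Consider any model in $\mathcal M$. The recovery steps of epoch $n$ form one interval, which ends no later than the time at which every pair has been played $n^4$ times. The expected number of recovery steps through epoch $n$ is therefore $O(n^5)$.

At every other step, level $n$ is settled and $\pi_t$ departs from $\bar\pi_t$ with probability at most $\sqrt{b_t}$. Its regret is $o(1)$ on $\mathcal G_n$, by Lemma 3(b). The event $\mathcal G_n^c$ contributes at most one step per epoch in expectation. Hence the algorithm is reliable.

*Step 3: exploration steps.* Return to $M$. Let $\mathcal T$ be the set of exploration steps at which $n=n(t)$ exceeds a large constant and $\hat M_n$ is $n^{-1/4}$-close to $M$. The event $\{t\in\mathcal T\}$ lies in $\mathcal F_t$, and $\bar\pi_t=\pi^*$ on it.

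Almost surely, $\mathcal G_n\cap\mathcal H_n$ holds for all large $n$. Hence all late exploitation steps have zero regret. Moreover, a late step lies in $\mathcal T$ exactly when level $n(t)$ is settled and level $m(t)$ is not. So $\mathcal T\cap[1,T]$ is a union of $O(m(T))$ intervals.

For $t\in\mathcal T$, fact (F1) gives $\hat w=(1+O(n^{-1/4}))w$ and
$$\mathfrak R(t)=(1+O(b_t))\,u_t\le\big(1+O(b_t+n^{-1/4})\big)\epsilon_t\le b_t .\tag{13}$$

Let $p_t$ be the policy of $\hat x_t$, and let $x_t$ be the flow of $p_t$ in $M$ with the same mass. By (F3), $x_t=(1+o(1))\hat x_t$ entrywise. Conversely, take the policy of an optimal flow for $\Phi((1-cn^{-1/4})\epsilon_t)$. Its flow in $\hat M_n$, with mass larger by a factor $1+o(1)$, is feasible for the estimated program. The estimated value is thus at most $(C_0+o(1))b_t^{-d}$. Lemma 5 now gives, along $\mathcal T$,
$$\begin{gathered}\langle w,x_t\rangle\le(C_0+o(1))\,b_t^{-d},\qquad|x_t|\le c\,b_t^{-d-1},\\ K(z)x_t(z)\ge1-o(1)\ \ \text{on }\mathcal Z,\qquad x_t(s,\pi^*(s))\to\infty .\end{gathered}\tag{14}$$

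*Step 4: comparing time, samples and regret.* For $t\in\mathcal T$, define functions of a state $v$ by
$$e_t(v)=\frac1{|x_t|},\qquad e^s_t(v)=\frac{\mathbf 1\{v=s\}}{x_t(s)},\qquad e^w_t(v)=\frac{\sum_ap_t(a|v)w(v,a)}{\langle w,x_t\rangle}.$$
Each has $x_t$-weighted sum $1$. Let $e'_t$ be $e^w_t$, or $e^s_t$ for a fixed $s$. Solve $P_{p_t}h_t-h_t=e'_t-e_t$ with $h_t$ zero at a fixed state, and put $h_t=0$ outside $\mathcal T$.

By Lemma 4, the $h_t$ are uniformly bounded. Within an epoch, $\hat M_n$ is fixed and $\epsilon_t$ is monotone. By Lemma 5(a) and Cramer's rule, each coordinate of $h_t$ is a function of $\epsilon_t$ with boundedly many monotone pieces. Counting also the endpoints of the intervals of $\mathcal T$, the variation of $(h_t)$ up to $T$ is $O(m(T))=o(\log T)$.

Put $X_T=\sum_{t\in\mathcal T,\,t<T}1/|x_t|$. Applying Lemma 6 to $h_t$ and to $-h_t$ yields
$$\sum_{t\in\mathcal T,\,t<T}e'_t(s_t)=X_T+o(X_T+\log T).\tag{15}$$

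Apply Lemma 1(c) to the vector equal to $1/K$ on $\mathcal Z$ and $\infty$ elsewhere; its hypothesis holds by the definition of $K$. For small $\eta>0$, we obtain a finite positive vector $y$ with $Ky<1$ on $\mathcal Z$ and $I(y)\ge1-\eta$.

At $t\in\mathcal T$, the pair $z=(s,a)$ is played with conditional probability $x_t(z)e^s_t(s_t)$. By (F4), (14) and (15),
$$N_T\ge X_T\,y-o(X_T+\log T)\mathbf 1 .$$
If $T$ is large and $X_T\ge(1+5\eta)m(T)^2$, then $N_T\ge(1-\eta)X_Ty$. Lemma 3(c) then settles level $m(T)$, so $T\notin\mathcal T$. Since $X_T$ has bounded increments and $\eta$ is arbitrary,
$$X_T\le(1+o(1))\log T.\tag{16}$$
We have $u_t=\langle w,x_t\rangle e^w_t(s_t)$ on $\mathcal T$. Therefore (13)–(16) give
$$\sum_{t\in\mathcal T,\,t\le T}b_t^{\,d}\,\mathfrak R(t)\le(C_0+o(1))\log T .$$

*Step 5: recovery stops.* The series $\sum_nn^5/r_n$ converges. By Step 2, Markov's inequality and the Borel–Cantelli lemma, there are at most $r_n$ recovery steps before $t_n$ for all large $n$.

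Suppose such a level $n$ is unsettled at $t_n$. Then every step of $[r_n,t_n)$ is a recovery step or lies in $\mathcal T$. Using the monotonicity of $b$, (14), (6) and $d+1\le D$, we get
$$X_{t_n}\ge c^{-1}\sum_{2r_n\le t<t_n}b_t^{d+1}\ge j_nn^2/c .$$
For large $n$, this contradicts (16). So there are finitely many recovery steps almost surely. By (13), the algorithm keeps $b$. Step 4 and part (i) give the stated limit. ∎

**Corollary 1 (*Exploration cannot fade for free*).** *Let $M\in\mathcal M_1$ have a state that is transient under $\pi^*$, so that $d\ge1$.*

*(a) A reliable learner with $\mathbb E\mathbf R_T=O(\log T)$ in $M$ has $\limsup_t\mathfrak R(t)>0$ almost surely.*

*(b) A reliable learner that keeps $b_t=t^{-\beta}$, where $\beta>0$, has $\limsup_T\mathbf R_T/T^{d\beta}\ge C_0/(d\beta)$ almost surely. For $\beta<1/(d+1)$, Algorithm 2 keeps this announcement with $\mathbf R_T=O(T^{d\beta}\log T)$ almost surely.*

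*Proof.* (a) Suppose $\mathfrak R(t)\to0$ with positive probability. Egorov's theorem gives a deterministic sequence $b_t\downarrow0$ that bounds $\mathfrak R(t)$ on an event of positive probability. On that event, (11) forces $\mathbf R_T/\log T\to\infty$. By Fatou's lemma, $\mathbb E\mathbf R_T/\log T\to\infty$, a contradiction.

(b) If $\mathbf R_T\le aT^{d\beta}$ eventually, summation by parts gives $\sum_{t\le T}t^{-d\beta}\mathfrak R(t)\le ad\beta\log T+O(1)$. Compare this with (11). The upper bound follows from $\mathbf R_T\le b_T^{-d}\sum_{t\le T}b_t^{\,d}\,\mathfrak R(t)$. ∎

When $d=0$, Algorithm 2 has both $\mathfrak R(t)\to0$ and $\mathbf R_T\sim C_0\log T$ almost surely. Transience under the optimal policy is therefore exactly what separates the two cases.

**Remark 2 (*A chain*).** Take states $0,\dots,S-1$ and two actions. The first returns to state $0$, and the second advances by one state modulo $S$. Give them Bernoulli rewards with means $1>\mu_0>\mu_1$, respectively. Then $F_j=\{0,\dots,j\}$ and $d=S-1$. Solving (2) backward from the last state gives
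$$C_0=\frac{(\mu_0-\mu_1)^S}{(1-\gamma)\,\mathrm{kl}(\mu_1,\mu_0)}.$$
Apart from the discount normalization, this is the Lai–Robbins constant with the gap raised to the power $S$.

## V. Conclusions

We determined the asymptotic cost of two ways of announcing exploration. A calendar multiplies the optimal logarithmic regret by $1/\theta(E)$ in the worst case, so geometrically spaced exploration epochs of growing length lose nothing to first order. A vanishing bound $b_t$ on instantaneous regret raises the cost of each unit of information to $C_0b_t^{-d}$. When the optimal policy has a transient state, deterministic sequencing on a suitable calendar is thus asymptotically optimal, while every reliable learner whose deployed policy converges is worse by an unbounded factor. Finite-time versions and exact constants for tied optimal policies remain open.
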